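# Exactly Optimal Decentralized Communication Mechanisms for Human-in-the-loop Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Review and navigation platforms learn about new options from the same users whom they advise. When every observation is published at once, myopic users settle on the first acceptable option, so a platform can raise social welfare by blocking communication from time to time. Hu and Duan (MobiHoc 2025) posed the problem of timing these no-communication windows over a horizon $T$. They described it as NP-hard and gave an $O(T)$-time approximation that uses a single window. We solve the problem exactly in $O(T)$ time, for every continuous reward prior and every number of agents. For a fixed prior, $O(\log^4T)$ operations suffice. Both algorithms rest on a characterization of all optimal mechanisms: each window's length is found by comparing the remaining time with one sequence of thresholds, which does not depend on $T$ and has gaps larger than one. In particular, optimal windows never lengthen over time, a pattern previously observed in an example. We also prove that no fixed number of windows guarantees a constant fraction of the optimal welfare gain, and we determine that gain up to a bounded error as $T$ grows.

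**Keywords:** incentivized exploration, communication restriction, threshold policy, dynamic programming

## 1 Introduction

In human-in-the-loop learning (HILL), a platform discovers good hotels, restaurants or routes through the choices of its users. A myopic user stops trying new options as soon as she hears of one that is better than average. Immediate publication therefore ends the whole community's search at its first success. A delay keeps the other users searching, but it also keeps them from enjoying what has already been found.

Several lines of work use information to encourage exploration. Kremer et al. [8] and Mansour et al. [10] design incentive-compatible recommendations, and Immorlica et al. [7] disclose selected parts of the history. In these works each agent acts once. Barnea et al. [2] sustain collaboration among persistent strategic agents by controlling who receives shared observations. Lazer and Friedman [9] show by simulation that sparser communication can preserve exploration, and Bernstein et al. [3] find experimentally that intermittent interaction helps groups solve problems. None of these works optimizes a communication calendar for repeatedly acting myopic agents.

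The closest work is that of Hu and Duan [6], whose model we adopt. Consider $N$ myopic agents and a reward prior $F$ with mean $\mu$, and write $q=F(\mu)^N$. Their main result for these agents [6, Theorem 3.5] is an $O(T)$-time algorithm that selects one window and obtains at least the fraction

$$
\frac{1-q^2}{1-q^T} \tag{1}
$$

of the optimal gain over centralized communication. This guarantee is weak when good options are rare, so that $q$ is close to one. The exact method discussed in [6] takes exponential time, and the problem is called NP-hard there, although no reduction is given.

The welfare formula of [6] can be read as a least-weight subsequence problem [5], so ordinary dynamic programming already solves it in $O(T^2)$ operations. The difficulty is to obtain the exact optimum at no greater cost than the approximation. Standard linear-time methods, such as that of Galil and Park [4], assume a quadrangle inequality, which fails here. We instead determine the structure of the optimum. Our exchange argument uses the transfers familiar from majorization theory [11], and our monotonicity result resembles the shrinking inspection intervals of Barlow et al. [1].

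This paper makes the following contributions.

- *Threshold structure of all optimal mechanisms:* In Section 3, we prove that one threshold sequence determines the optimal mechanisms for every horizon. It follows that optimal windows are non-increasing in length, as observed numerically in [6, Fig. 2]. The prior only needs to be continuous.
- *Tight limits of using few windows:* In Section 4.1, we show that the worst-case ratio of the best mechanism with at most $K$ windows is exactly $1-q^{2K}$ when $N\ge3$. Thus no better analysis can give the single-window algorithm a constant guarantee.
- *Exact optimum in linear or polylogarithmic time:* In Section 4.2, our main theorem replaces the ratio (1) by $1$ at the same $O(T)$ complexity. A second algorithm needs $O(\log^4T)$ operations whenever $F(\mu)$ is bounded away from one. We also obtain the asymptotic length of the first window, the number of windows and the optimal gain.

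## 2 System Model and Problem Formulation

We begin by recalling the myopic-agent model of [6]. We then express mechanism design as the division of the horizon into blocks.

### 2.1 System Model

There are $N\ge2$ agents and time slots $0,1,\ldots,T$. Each option has a fixed unknown reward, drawn independently from a continuous distribution function $F$ on $[0,1]$ with mean $\mu$. Options are plentiful, so every exploration samples a fresh one. We write

$$
p=F(\mu)\in(0,1),\qquad q=p^N .
$$

In each slot, an agent exploits the best option she knows if its reward exceeds $\mu$, and explores otherwise.

A mechanism is a pre-announced set $\mathcal M$ of slots in which communication is blocked. Its maximal intervals are called *windows*. At the end of every other slot, all agents truthfully pool their observations, as in [6, Lemma 3.1]. The platform maximizes the social welfare $V_{\mathcal M}$, the expected sum of all rewards. Centralized communication is $\mathcal M=\emptyset$. We call $V_{\mathcal M}-V_\emptyset$ the *gain* of $\mathcal M$. This is the objective of problem (14) in [6], to which the ratio (1) refers.

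### 2.2 Problem Formulation by Blocks

Communication after the final choice has no effect, so we assume $T\notin\mathcal M$. Cutting the horizon after each communication slot produces blocks of lengths $L_1,\ldots,L_J\ge1$ with sum $T+1$. A block of length $L$ consists of $L-1$ blocked slots and one open slot. Every such sequence of lengths defines a mechanism. Let

$$
h_m=T+1-\sum_{i<m}L_i
$$

be the number of slots remaining when block $m$ starts.

For $r\in[\mu,1]$ and integers $j\ge0$, define

$$
u(r)=\frac{F(r)-p}{1-p},\qquad \xi_j(r)=u(r)+p^j(1-u(r)),
$$

$$
a_j=\int_\mu^1(1-\xi_j)\,dr,\qquad b_j=\int_\mu^1(1-\xi_j^N)\,dr,\qquad c_j=\frac{1-q^j}{1-q}\,b_1 .
$$

The exploitation loss and exploration benefit of [6] are $x_j=c_j-a_j$ and $y_j=b_j-c_j$. Note that $x_0=y_0=y_1=0$. For real $h$, put

$$
g_L(h)=(h-L)y_L-\sum_{j=0}^{L-1}x_j .
$$

**Lemma 2.1** ([6, Lemma 3.3], in block form). *The gain of any mechanism is*

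$$
V_{\mathcal M}-V_\emptyset=N\sum_{m=1}^J q^{\,T+1-h_m}\,g_{L_m}(h_m). \tag{2}
$$

Appendix A contains a short derivation. Our task is to maximize (2) over all block sequences. As in the $O(T)$ bound of [6], an arithmetic operation, a comparison, or an evaluation of one $x_j$ or $y_j$ counts as one operation.

## 3 Threshold Structure of Optimal Mechanisms

We first study the effect of lengthening one block. We then compare entire block sequences and characterize the optimal ones.

### 3.1 Analysis of a Single Block

For $j\ge0$, define

$$
B_j=q^{-j}(y_{j+1}-y_j),\qquad C_j=q^{-j}(x_j+y_j),\qquad \psi_j(k)=kB_j-C_j .
$$

Direct subtraction gives

$$
g_{j+1}(h)-g_j(h)=q^j\psi_j(h-j-1). \tag{3}
$$

Up to the factor $q^j$, one more slot of silence costs $C_j$ now and returns $B_j$ in each later slot.

**Lemma 3.1.** *For every continuous prior and every $N\ge2$:*

1. *$0=B_0<B_1<B_2<\cdots$. Also $C_0=0$, and $C_j>0$ for $j\ge1$.*
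2. *Let $k>0$ and $0\le i<j$. If $\psi_i(k)\ge\psi_j(k)$, then $\psi_{j'}(k)<\psi_j(k)$ for all $j'>j$.*
3. *For $j\ge1$, we have $C_j/B_j\ge (p^{-j}-1)/(2(1-p))$.*

We prove Lemma 3.1 in Appendix B. Part 2 says that once $\psi_j(k)$ stops increasing in $j$, it decreases forever. Both phases occur when $k$ is large. The mixed differences of the block weights in (2), taken with respect to a block's two endpoints, are proportional to $\psi_j(k)-\psi_{j-1}(k)$. This is why neither the quadrangle inequality nor its reverse holds in general.

### 3.2 Optimal Threshold Rule

A *threshold rule* is specified by a finite or infinite real sequence $\theta_1,\theta_2,\ldots$ with $\theta_{j+1}\ge\theta_j+1$. The sequence may be empty. When $h$ slots remain, the rule selects a block of length

$$
\ell(h)=1+\#\{j\ge1:\theta_j<h\}.
$$

It is useful to allow every real $h$. Define the rule's value $W$ and slope $S$ by $W(h)=S(h)=0$ when $\ell(h)=1$, and otherwise by

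$$
W(h)=g_L(h)+q^LW(h-L),\qquad S(h)=y_L+q^LS(h-L),\qquad L=\ell(h). \tag{4}
$$

These identities also hold when $\ell(h)=1$. Outside the locally finite set $\{\theta_j+m:j\ge1,\ m\in\mathbb Z_{\ge0}\}$, the function $W$ is locally affine with slope $S$. For arbitrary thresholds it may have jumps.

**Lemma 3.2.** *Every threshold rule satisfies the following for all real $h$ and integers $l\ge1$:*

1. *$S(h)-qS(h-1)\le B_{\ell(h)-1}$.*
2. *If $l<\ell(h)$, then $y_l+q^lS(h-l)<S(h)$.*
3. *If $l>\ell(h)$, then $y_l+q^lS(h-l)>S(h)$.*

The proof is in Appendix C. Consider deviating to a first block of length $l$ and following the rule afterwards. Parts 2 and 3 say that, as $h$ grows, a shorter block becomes less attractive relative to the rule and a longer block becomes more attractive. The rule will therefore be optimal if its thresholds can be placed so that $W$ has no jumps. Lemma 3.1 lets us do this while keeping the required spacing.

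**Theorem 3.3.** *There are thresholds $\theta_1,\theta_2,\ldots$, depending only on $F$ and $N$, with*

$$
\theta_1=2+\frac{x_1}{y_2},\qquad \theta_{j+1}>\theta_j+1,\qquad \theta_j\ge j+1+\frac{C_j}{B_j}, \tag{5}
$$

*for which the following holds, with $\theta_0=-\infty$. For every horizon $T$, a mechanism is optimal if and only if*

$$
\theta_{L_m-1}\le h_m\le\theta_{L_m}\qquad\text{for every block } m. \tag{6}
$$

*Moreover, the value of this threshold rule satisfies*

$$
W(h)=\max_{l\ge1}\{g_l(h)+q^lW(h-l)\}, \tag{7}
$$

*the smallest maximizer is $\ell(h)$, and the optimal gain is $NW(T+1)$.*

Appendix D proves Theorem 3.3. In the rest of the main text, $\ell$ and $W$ refer to this optimal rule.

Two consequences are immediate. First, $h_m$ strictly decreases, so (6) forces $L_1\ge L_2\ge\cdots\ge L_J$ in every optimal mechanism. Second, centralized communication is optimal exactly when $T+1\le\theta_1$. Blocking communication therefore helps if and only if

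$$
T>1+x_1/y_2 .
$$

This replaces the minimization over $T-1$ window lengths in [6, Proposition 3.2] by one comparison.

## 4 Computing the Optimal Decentralized Communication Mechanism

We now quantify what the existing approach can lose. We then turn Theorem 3.3 into exact algorithms.

### 4.1 Analysis of the Existing Single-Window Mechanism

For an instance with positive optimal gain, let $\rho_K$ be the largest gain attainable with at most $K$ windows, divided by the optimal gain. The algorithm of [6] achieves $\rho_1$.

**Proposition 4.1.** *For every $K\ge1$, we have $\rho_K\ge1-q^{2K}$. For every $N\ge3$ and $p\in(0,1)$, the infimum of $\rho_K$ over horizons and continuous priors with $F(\mu)=p$ equals $1-q^{2K}$.*

The proof appears in Appendix E. The lower bound for $K=1$ follows from (1) and is due to [6]. Letting $p\to1$ shows that any fixed number of windows can miss almost all of the optimal gain, even with three agents.

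### 4.2 Exact Algorithms

The spacing in (5) gives $\ell(h)\in\{\ell(h-1),\ell(h-1)+1\}$. Algorithm 1 therefore compares only two candidates at each horizon.

**Algorithm 1: Optimal mechanism in linear time**

1. Set $W[0]=W[1]=0$ and $\ell[1]=1$.
2. For $h=2,\ldots,T+1$:
   - Set $L=\ell[h-1]$.
   - If $g_{L+1}(h)+q^{L+1}W[h-L-1]>g_L(h)+q^LW[h-L]$, increase $L$ by one.
   - Set $\ell[h]=L$ and $W[h]=g_L(h)+q^LW[h-L]$.
3. Set $h=T+1$. While $h>0$, output a block of length $\ell[h]$ and subtract that length from $h$.

When the horizon is long, it is faster to locate the thresholds directly. Let $\ell_L$ and $W_L$ denote the rule and value obtained by keeping only $\theta_1,\ldots,\theta_{L-1}$. At integer arguments, these depend on the thresholds only through $n_j=\lfloor\theta_j\rfloor$. We show in Appendix D that $h>\theta_L$ if and only if

$$
g_{L+1}(h)+q^{L+1}W_L(h-L-1)>g_L(h)+q^LW_L(h-L). \tag{8}
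$$

**Algorithm 2: Optimal mechanism by threshold search**

1. Set $L=1$.
2. While (8) holds at $h=T+1$:
   - By binary search, find the largest $n_L\in\{0,\ldots,T\}$ at which (8) fails.
   - Increase $L$ by one.
3. Follow $\ell_L$ from $h=T+1$, and output each block length used together with its multiplicity.

In evaluating $W_L$ and in step 3, each run of equal blocks is processed at once, using formula (15) of Appendix F.

**Theorem 4.2 (main theorem).** *For every continuous prior $F$, every $N\ge2$ and every $T\ge2$, Algorithms 1 and 2 return a mechanism of maximum social welfare. Its longest block has length*

$$
L^*=\ell(T+1)\le 1+\log_{1/p}\bigl(1+2(1-p)T\bigr). \tag{9}
$$

*Algorithm 1 uses $O(T)$ operations and Algorithm 2 uses $O((L^*)^2\log^2T)$ operations, with absolute implied constants. Both evaluate $x_j$ and $y_j$ only for $j\le L^*+1$. In particular, if $F(\mu)$ is bounded away from one, the exact optimum is found in $O(\log^4T)$ operations, uniformly in $N$.*

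See Appendix F for the proof. The thresholds also let us sharpen the statement in [6] that the gain has linear order in $T$. Put $y_\infty=\lim_j y_j>0$ and $\gamma_N=\int_\mu^1(u-u^N)\,dr>0$.

**Proposition 4.3.** *Fix $F$ and $N$, and let $T\to\infty$. The optimal mechanism $\mathcal M^*$ of Theorem 4.2 has $L^*=\log_{1/p}T+O(1)$ and contains $(1+o(1))\,T/\log_{1/p}T$ windows. Its gain is*

$$
V_{\mathcal M^*}-V_\emptyset=N\bigl(y_\infty T-\gamma_N\log_{1/p}T\bigr)+O(1).
$$

*The windows after the first contribute $O(T^{1-N})$ to this gain.*

We prove this in Appendix G. For a fixed instance, one window is thus nearly optimal once the horizon is long enough. By Proposition 4.1, no horizon is long enough for all priors. Theorem 4.2 covers both regimes.

As an illustration, take the uniform prior and $N=2$. Then $B_j=(2^j-1)/12$ and $C_j/B_j=2^j+2$. Solving for equality in (8) gives

$$
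\theta_1=6,\qquad \theta_2=409/45,\qquad \theta_3\approx14.2,\qquad \theta_4\approx23.3,
$$

and (5) gives $\theta_5\ge40$. For $T=30$, the optimal windows have lengths $4,4,3,3,2,2,1$. They start at time zero and are separated by single communication slots.

## 5 Conclusions

We have solved the problem of timing communication among myopic agents in the HILL model. One threshold sequence describes all optimal mechanisms at all horizons. It yields the exact optimum at the cost of the earlier approximation, and in polylogarithmically many operations for a fixed prior. Our results concern mechanisms that open or close communication for all agents together. Agent-specific disclosure and non-myopic agents are outside their scope.

## Appendix A. Proof of Lemma 2.1

Call an option *good* if its reward exceeds $\mu$, and measure all rewards in excess of $\mu$. Suppose a block of length $L$ starts with $h$ slots remaining and no good option known.

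Within the block, each agent searches independently until she finds a good option. For $r\ge\mu$, the probability that she holds a reward above $r$ after $j$ slots is $(1-p^j)(1-u(r))=1-\xi_j(r)$. Exploration has expected excess zero, so her expected excess in the following slot of the block is $a_j$.

If anyone has found a good option by the end of the block, everyone uses the best such option forever. This contributes an expected excess of $b_L$ per agent in each later slot. With probability $q^L$ nobody has succeeded, and the process restarts. The expected total excess per agent therefore satisfies

$$
U(L,L_2,\ldots,L_J)=\sum_{j<L}a_j+(h-L)b_L+q^LU(L_2,\ldots,L_J).
$$

Under centralized communication, the expected excess in slot $j$ is $b_1(1+q+\cdots+q^{j-1})=c_j$. Since $c_{L+j}=c_L+q^Lc_j$, the total over $h$ slots satisfies

$$
U_\emptyset(h)=\sum_{j<L}c_j+(h-L)c_L+q^LU_\emptyset(h-L).
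$$

Subtracting, iterating over the blocks and multiplying by $N$ gives (2). ∎

## Appendix B. Proof of Lemma 3.1

We express $B_j$ and $C_j$ as polynomials in $v=v_j:=p^{-j}-1$. Since $F=u+p(1-u)$, we have

$$
p^{-j}\xi_j=1+uv,\qquad p^{-j}\xi_{j+1}=F+uv .
$$

From $y_{j+1}-y_j=b_{j+1}-b_j-q^jb_1$, we obtain

$$
B_j=\int_\mu^1\bigl[(1+uv)^N-(F+uv)^N-(1-F^N)\bigr]dr=\sum_{i=1}^{N-1}\binom{N-1}{i}\beta_iv^i, \tag{10}
$$

where

$$
\beta_i=N\int_\mu^1\int_{F(r)}^1u(r)^i z^{N-1-i}\,dz\,dr .
$$

Similarly, $x_j+y_j=\int_\mu^1(\xi_j-\xi_j^N)\,dr$ gives

$$
C_j=\int_\mu^1\bigl[(1+uv)(1+v)^{N-1}-(1+uv)^N\bigr]dr=\sum_{i=1}^{N-1}\binom{N-1}{i}\gamma_iv^i+\gamma_Nv^N, \tag{11}
$$

where

$$
\gamma_i=\int_\mu^1\Bigl[1-u^i+\frac{i}{N-i}(u-u^i)\Bigr]dr\quad(1\le i<N),\qquad \gamma_N=\int_\mu^1(u-u^N)\,dr .
$$

By continuity of $F$, the set where $0<u<1$ has positive measure. On this set $u<F<1$. Consequently

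$$
\beta_1>\cdots>\beta_{N-1}>0,\qquad 0<\gamma_1\le\cdots\le\gamma_{N-1},\qquad \gamma_N>0 .
$$

Part 1 follows because $0=v_0<v_1<\cdots$.

For part 2, write $\psi_j(k)=P(v_j)$, where

$$
P(v)=\sum_{i=1}^{N-1}\binom{N-1}{i}(k\beta_i-\gamma_i)v^i-\gamma_Nv^N .
$$

The numbers $k\beta_i-\gamma_i$ decrease in $i$, and the leading coefficient is negative. Hence the coefficients of $P'$ change sign at most once. By Descartes' rule of signs, there is $v^*\ge0$ such that $P$ strictly increases on $[0,v^*]$ and strictly decreases on $[v^*,\infty)$. If $i<j$ and $P(v_i)\ge P(v_j)$, then $v_j>v^*$. This proves part 2.

For part 3, let $I=\int_\mu^1\xi_j^{N-1}(1-u)\,dr>0$. By convexity of $z\mapsto z^N$,

$$
q^jB_j\le\int_\mu^1(\xi_j^N-\xi_{j+1}^N)\,dr\le Np^j(1-p)I .
$$

The inequality $z-z^N\ge(N-1)z^{N-1}(1-z)$ on $[0,1]$ gives $q^jC_j\ge(N-1)(1-p^j)I$. Dividing and using $(N-1)/N\ge1/2$ finishes the proof. ∎

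## Appendix C. Proof of Lemma 3.2

We first establish an exchange inequality, and then prove the three parts in turn.

Since $y_L=\sum_{j<L}q^jB_j$, the quantity $(1-q)y_L/(1-q^L)$ is the average of $B_0,\ldots,B_{L-1}$ with weights proportional to $q^j$. It is therefore strictly increasing in $L\ge1$. We also obtain, for $L\ge1$,

$$
(1-q)y_L\le(1-q^L)B_{L-1},\qquad y_L-qy_{L-1}=(1-q)y_{L-1}+q^{L-1}B_{L-1}\le B_{L-1}. \tag{12}
$$

Let $A_l(s)=y_l+q^ls$. Each $A_l$ is increasing, and $A_0$ is the identity.

**Lemma C.1.** *Let $a,b,c$ be positive integers with $a<c$, $b\le c$ and $d:=a+b-c\ge0$. Then $A_a(A_b(s))<A_c(A_d(s))$ for all real $s$.*

*Proof.* The coefficients of $s$ agree, so it suffices to compare the constants $Y(a,b)=y_a+q^ay_b$. If $1\le a<b$, the monotonicity just noted gives

$$
Y(b,a)-Y(a,b)=(1-q^a)y_b-(1-q^b)y_a>0 .
$$

If $a\ge b\ge1$, then (12) gives

$$
Y(a+1,b-1)-Y(a,b)=q^a\bigl[B_a-(y_b-qy_{b-1})\bigr]\ge q^a(B_a-B_{b-1})>0 .
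$$

We pass from $(a,b)$ to $(c,d)$ by swapping the entries if $a<b$, and then transferring units from the second entry to the first. At least one move is needed, and every move strictly increases $Y$. ∎

The spacing of the thresholds implies

$$
0\le\ell(h)-\ell(h-m)\le m\qquad\text{for all integers } m\ge0. \tag{13}
$$

Parts 1 and 2 are trivial when $\ell(h)=1$. Otherwise we use induction on $\lceil h-\theta_1\rceil$. Write $L=\ell(h)$.

*Part 1.* If $\ell(h-1)=L-1$, then (4) and (12) give

$$
S(h)-qS(h-1)=y_L-qy_{L-1}\le B_{L-1}.
$$

If $\ell(h-1)=L$, then (4), (12) and the induction hypothesis give

$$
\begin{aligned}
S(h)-qS(h-1)&=(1-q)y_L+q^L\bigl[S(h-L)-qS(h-L-1)\bigr]\\
&\le(1-q^L)B_{L-1}+q^LB_{\ell(h-L)-1}\le B_{L-1}.
\end{aligned}
$$

*Part 2.* Let $1\le l<L$, and set $b=\ell(h-l)$ and $d=l+b-L$. By (13), we have $L-l\le b\le L$ and $b\le\ell(h-L)+L-l$. Thus $0\le d\le\ell(h-L)$, and hence

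$$
A_d(S(h-L-d))\le S(h-L).
$$

Indeed, equality holds if $d=0$ or $d=\ell(h-L)$, and the remaining cases follow from the induction hypothesis at $h-L$. Since $h-l-b=h-L-d$, Lemma C.1 yields

$$
A_l(S(h-l))=A_l\bigl(A_b(S(h-l-b))\bigr)<A_L\bigl(A_d(S(h-L-d))\bigr)\le A_L(S(h-L))=S(h).
$$

*Part 3.* For any $h$ and any $j\ge L=\ell(h)$, part 1 gives

$$
\begin{aligned}
A_{j+1}(S(h-j-1))-A_j(S(h-j))&=q^j\bigl[B_j-S(h-j)+qS(h-j-1)\bigr]\\
&\ge q^j(B_j-B_{L-1})>0 .
\end{aligned}
$$

Summing over $j=L,\ldots,l-1$ proves the claim. ∎

## Appendix D. Proof of Theorem 3.3

We first construct thresholds that make $W$ continuous. We then verify that the resulting rule is optimal.

**Construction.** We choose numbers $0<k_1<k_2<\cdots$ and set $\theta_j=k_j+j+1$. These thresholds have gaps larger than one. Let $\ell_L$ and $W_L$ belong to the rule with thresholds $\theta_1,\ldots,\theta_{L-1}$, and define

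$$
\Phi_j^L(k)=\psi_j(k)-W_L(k+1)+qW_L(k).
$$

By (3), the left side of (8) minus its right side equals $q^L\Phi_L^L(h-L-1)$. By Lemma 3.2(1), outside a locally finite set,

$$
\frac{d}{dk}\Phi_j^L(k)\ge B_j-B_{\ell_L(k+1)-1}. \tag{14}
$$

Our induction hypothesis at stage $L$ has three parts:

- The numbers $0<k_1<\cdots<k_{L-1}$ have been chosen.
- The function $W_L$ is continuous.
- We have $\Phi_j^L(k_j)=0$ for $1\le j<L$.

It holds for $L=1$, where $W_1\equiv0$.

Assume it at stage $L$. Since $\ell_L\le L$, the function $\Phi_L^L$ is continuous and piecewise affine with slope at least $B_L-B_{L-1}>0$. Let $k_L$ be its unique zero. Then (8) holds exactly when $h>\theta_L$. For $L=1$, we get $k_1=C_1/B_1=x_1/y_2>0$.

For $L\ge2$, we must show that $k_L>k_{L-1}$. Put $k=k_{L-1}$ and $i=\ell_L(k+1)-1$. Since $k+1<\theta_{L-1}$, we have $i\le L-2$. We claim that $\Phi_i^L(k)\ge0$.

- If $i=0$, then $W_L(k+1)=W_L(k)=\psi_0(k)=0$, so the claim holds.
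- If $i\ge1$, then (14) shows that $\Phi_i^L$ is non-decreasing on $(-\infty,k]$. It vanishes at $k_i<k$, so the claim again holds.

As $\Phi_{L-1}^L(k)=0$, the claim gives $\psi_i(k)\ge\psi_{L-1}(k)$. Lemma 3.1(2) now gives $\psi_L(k)<\psi_{L-1}(k)$. Hence $\Phi_L^L(k)<0$, and so $k_L>k_{L-1}$.

Next, $W_{L+1}=W_L$ on $(-\infty,\theta_L]$. This gives $\Phi_j^{L+1}(k_j)=0$ for $1\le j\le L$. For $h>\theta_L$,

$$
W_{L+1}(h)=g_{L+1}(h)+q^{L+1}W_{L+1}(h-L-1).
$$

The right limit of $W_{L+1}$ at $\theta_L$ is therefore the left side of (8) at $h=\theta_L$. By the choice of $k_L$, this equals the right side of (8), which is $W_L(\theta_L)$ because $\ell_L(\theta_L)=L$. So $W_{L+1}$ is continuous at every point $h\le\theta_L$. The displayed recursion extends continuity to all larger $h$, which completes the induction.

Let $\ell$, $W$ and $S$ belong to the full threshold sequence. Since $W=W_L$ on $(-\infty,\theta_L]$ and $\theta_L\to\infty$, the function $W$ is continuous. It is also nonnegative and non-decreasing, because $S\ge0$. Therefore

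$$
k_jB_j-C_j=W(k_j+1)-qW(k_j)\ge0,
$$

which proves the remaining assertion in (5).

**Verification.** For $l\ge1$, consider the continuous, piecewise affine function

$$
\Gamma_l(h)=W(h)-g_l(h)-q^lW(h-l).
$$

By (4) and continuity, it vanishes whenever $\theta_{l-1}\le h\le\theta_l$. Its slope is $S(h)-y_l-q^lS(h-l)$. By Lemma 3.2, this slope is negative for $h<\theta_{l-1}$ and positive for $h>\theta_l$. Thus $\Gamma_l(h)\ge0$, with equality exactly when $\theta_{l-1}\le h\le\theta_l$. This proves (7) and identifies $\ell(h)$ as the smallest maximizer.

For any mechanism, (2) and $W(0)=0$ give the telescoping identity

$$
NW(T+1)-(V_{\mathcal M}-V_\emptyset)=N\sum_{m=1}^Jq^{\,T+1-h_m}\,\Gamma_{L_m}(h_m).
$$

The right side is nonnegative, and it vanishes exactly when (6) holds. Finally, $\theta_j>j+1$ implies $\ell(h)\le h$ for every integer $h\ge1$. Following $\ell$ from $h=T+1$ thus produces a feasible mechanism satisfying (6), so the bound $NW(T+1)$ is attained. ∎

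## Appendix E. Proof of Proposition 4.1

**Lower bound.** There is nothing to prove if an optimal mechanism has at most $K$ windows. Otherwise, its first $K$ blocks each have length at least two, so their total length is some $t\ge2K$. Keep these blocks and allow communication in all later slots. The loss is

$$
Nq^tW(T+1-t)\le q^{2K}NW(T+1).
$$

**Tightness.** Fix $N\ge3$ and $p$. Let the prior place mass $p$ uniformly on $[0,\varepsilon]$ and mass $1-p$ uniformly on $[1-\varepsilon,1]$. As $\varepsilon\to0$, its mean tends to $1-p$. For small $\varepsilon$, the mean lies between the two intervals, so $F(\mu)=p$.

Here $u=0$ on $[\mu,1-\varepsilon]$, and $u$ rises linearly to one on $[1-\varepsilon,1]$. Thus $\beta_i=\varepsilon\hat\beta_i$, where $\hat\beta_1>\cdots>\hat\beta_{N-1}>0$ do not depend on $\varepsilon$. Also $\gamma_i\to p$ for $i<N$, and $\gamma_N\to0$. By (10) and (11), for each fixed $j\ge1$,

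$$
\varepsilon\frac{C_j}{B_j}\longrightarrow\frac{p}{\bar\beta(v_j)},\qquad\text{where}\qquad \bar\beta(v)=\frac{\sum_{i=1}^{N-1}\binom{N-1}{i}v^i\hat\beta_i}{\sum_{i=1}^{N-1}\binom{N-1}{i}v^i}.
$$

The quantity $v\bar\beta'(v)$ is the covariance of $i$ and $\hat\beta_i$ under weights proportional to $\binom{N-1}{i}v^i$. It is strictly negative, since $\hat\beta_i$ strictly decreases and there are at least two indices. Hence $C_2/B_2-C_1/B_1\to\infty$.

Set $\kappa=C_2/B_2$, $T=\lfloor\kappa\rfloor$ and $D=T+1-\theta_1$. Then $D\to\infty$. Since $\psi_0(\kappa)=\psi_2(\kappa)=0$, Lemma 3.1 gives $\psi_j(k)\le0$ for all $j\ge2$ and $k\le\kappa$. By (3),

$$
g_L(h)\le g_2(h)=y_2(h-\theta_1)\le y_2D\qquad(L\ge2,\ h\le T+1).
$$

The $m$-th window of a mechanism starts no earlier than slot $2(m-1)$. A mechanism with at most $K$ windows therefore gains at most $Ny_2D\sum_{m=0}^{K-1}q^{2m}$.

For any fixed $n$ and small enough $\varepsilon$, we may instead use $n$ blocks of length two, followed by blocks of length one. This gains $Ny_2\sum_{m=0}^{n-1}q^{2m}(D-2m)$. Consequently

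$$
\limsup_{\varepsilon\to0}\rho_K\le\frac{1-q^{2K}}{1-q^{2n}} .
$$

Letting $n\to\infty$ completes the proof. ∎

The gap in the support of this prior is inessential. For fixed $T$, mixing in a sufficiently small uniform component gives full support and changes $p$ and $\rho_K$ arbitrarily little.

## Appendix F. Proof of Theorem 4.2

**Block length.** The first block is the longest, because $\ell$ is non-decreasing. If $j=L^*-1\ge1$, then $\theta_j<T+1$. By (5) and Lemma 3.1(3),

$$
\frac{p^{-j}-1}{2(1-p)}\le\frac{C_j}{B_j}<T .
$$

This gives (9), which is trivial when $L^*=1$.

Both algorithms examine only block lengths up to $L^*+1$. When a length $L$ is first needed, we store $y_L$, $q^L$ and $\sum_{j<L}x_j$ at constant additional cost. Each evaluation of $g_L(h)$ then costs $O(1)$.

**Algorithm 1.** Its initial values are correct, since $\theta_1>2$. Suppose the entries below $h$ are correct, and let $L=\ell(h-1)$. Since $L\le h-1$, both entries required by the comparison exist. By (13), $\ell(h)$ is $L$ or $L+1$. By Theorem 3.3, it is the smallest maximizer in (7). The comparison therefore computes $\ell(h)$, and then $W(h)$, correctly. The output satisfies (6), so it is optimal. There are $T$ iterations of constant cost and at most $T+1$ output blocks.

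**Algorithm 2.** Appendix D shows that (8) holds exactly when $h>\theta_L$. Each binary search thus returns $\lfloor\theta_L\rfloor$, and the loop stops at $L=L^*$. Since $\ell_{L^*}=\ell$ on $(-\infty,T+1]$, the output is the same optimal mechanism.

It remains to bound the cost of evaluating $W_L$ at an integer $h\le T+1$. Let $j=\ell_L(h)$. If $j=1$, the value is zero. Otherwise, the rule uses exactly $m=\lceil(h-n_{j-1})/j\rceil$ consecutive blocks of length $j$, and

$$
W_L(h)=g_j(h)\sum_{i=0}^{m-1}q^{ij}-jy_j\sum_{i=0}^{m-1}iq^{ij}+q^{mj}W_L(h-mj). \tag{15}
$$

With $z=q^j$, the two sums equal

$$
\frac{1-z^m}{1-z}\qquad\text{and}\qquad\frac{z-mz^m+(m-1)z^{m+1}}{(1-z)^2}.
$$

Repeated squaring computes them in $O(\log T)$ operations. Each application of (15) strictly reduces the current block length, and one downward scan of the stored thresholds identifies all the lengths encountered. An evaluation of $W_L$ therefore costs $O(L\log T)$.

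There are $L^*$ stages with $O(\log T)$ evaluations each, and step 3 costs no more than one evaluation. The total is $O((L^*)^2\log^2T)$. If $p$ is bounded away from one, (9) gives $L^*=O(\log T)$, which proves the last assertion. ∎

## Appendix G. Proof of Proposition 4.3

By Appendix C, $y_L/(1-q^L)$ increases to $y_\infty$, and $y_\infty\le1$ because $y_L\le b_L\le1$. Induction in (4) gives $0\le S\le y_\infty\le1$. Since $W(1)=0$, it follows that $W(k+1)\le k$ for $k\ge0$. The equation defining $k_j$ therefore implies

$$
0\le k_jB_j-C_j\le k_j .
$$

By (10) and (11), $B_j\sim\beta_{N-1}p^{-(N-1)j}\to\infty$ and $C_j\sim\gamma_Np^{-Nj}$. Hence

$$
\theta_j\sim k_j\sim\frac{\gamma_N}{\beta_{N-1}}\,p^{-j},
$$

and so $\ell(h)=\log_{1/p}h+O(1)$ as $h\to\infty$. This proves the estimate for $L^*$.

Every block that starts with at least $T/\log^2T$ slots remaining has length $(1+o(1))\log_{1/p}T$, uniformly over these blocks. They cover $(1-o(1))T$ slots, and there are at most $T/\log^2T$ other blocks. This gives the number of windows.

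Finally,

$$
W(T+1)=g_{L^*}(T+1)+q^{L^*}W(T+1-L^*).
$$

The second term is the contribution per agent of the later windows. It is $O(T^{1-N})$, because $p^{L^*}=\Theta(1/T)$. The definitions give $x_j=x_\infty+O(p^j)$ and $y_j=y_\infty+O(p^j)$, where $x_\infty=\lim_jx_j$ satisfies $x_\infty+y_\infty=\gamma_N$. Therefore

$$
g_{L^*}(T+1)=(T+1-L^*)y_\infty-L^*x_\infty+O(1)=y_\infty T-\gamma_N\log_{1/p}T+O(1).
$$

Multiplying by $N$ gives the stated gain. ∎
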